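# An optimal partial-matching value estimator for indefinite-horizon survival outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop an estimator of mean survival under a dynamic treatment regime when patients have up to $K$ visits and almost none follow the regime at all of them. Patients receive signed weights that depend on how many of their visits match the regime. No Markov, mixing or observability condition is used. We prove that weights of this form are minimax, up to a constant factor, at every sample size and horizon. If treatment acts through event intensities with bounded integral, however complicated the hidden disease process, a fixed accuracy requires only polynomially many patients in $K$, and we find the minimax rate. More generally, the difficulty is governed by the unobserved number $N$ of visits that decide a patient's outcome. We obtain the exact limiting minimax risk, which falls in steps at integer powers of $K$. We also prove a dichotomy. Under moment bounds $\|N\|_j\le b_j$, polynomially many patients suffice for every fixed accuracy if and only if $\sum_j(jb_j)^{-1/2}=\infty$. Otherwise the exponential rate of inverse probability weighting cannot be improved.

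*Some keywords:* Dynamic Treatment Regimes, Indefinite Horizon, Survival Analysis, Off-Policy Evaluation, Frailty, Minimax Estimation, Quasi-Analytic Functions

## 1 Introduction

This paper develops a value estimator for dynamic treatment regimes (DTRs) with censored survival outcomes and a large, variable number of visits. It allows informative visit times, censoring that depends on the observed history, and an unobserved disease process of any dimension. We also determine how many patients any method needs.

The idea is to consider mean survival when each visit follows the regime with probability $q$. The data describe this curve near the value of $q$ that corresponds to usual care, and the target is its value at $q=1$. In general the first says nothing about the second. We show that bounded intensities, a routine assumption in survival analysis, make the curve analytic uniformly in the number of visits. Partially matching patients reveal its derivatives.

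Goldberg and Kosorok (2012) and Cho et al. (2023) estimate optimal DTRs for censored outcomes over a few stages. She, Egberg and Kosorok (2025) reach the indefinite horizon by pooling visits in a survival forest. However, they could evaluate their fitted regime only by inverse probability weighting, whose variance grows exponentially in $K$, and so they limited their data analysis to three visits. They pose value estimation in this setting as an open problem. They suggest an estimator based on the proportion of matching visits, following the stage-aware learning of Ye et al. (2023).

Exponential variance can be avoided when the recorded state is Markov and well covered by the data (Kallus and Uehara, 2020). With hidden states, Hu and Wager (2023) assume mixing, which excludes frailty and irreversible damage. Zhang and Jiang (2025) require observations that reveal the hidden state, and Kwon et al. (2024) treat a fixed number of latent classes. Kennedy (2019) and Lai and Wager (2026) need no such structure, but they study perturbations of usual care rather than a deterministic regime.

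The simplest of our weights are truncated expansions of the importance weight. These appear in slate recommendation (Swaminathan et al., 2017) and in experiments with low-order interference (Cortez-Rodriguez et al., 2023), where the mean outcome is assumed to be a polynomial of known degree. Related expansions for Markov models are given by Tang et al. (2020) and Farias et al. (2022). Our duality argument follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The link between exponential tails and analyticity is known from the simulation of one coin by another (Nacu and Peres, 2005).

To our knowledge, it was not known that bounded intensities remove the exponential dependence on the horizon, nor where that dependence returns. We settle both questions, and we show that the proportion-based approach is optimal once its weights may change sign.

## 2 Methods

### 2.1 Data Notation and Assumptions

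We observe $n$ independent and identically distributed patients over $[0,\tau]$, each with at most $K$ visits. At visit $k$ a patient receives a treatment $A_k$ from a finite set. A deterministic regime $\pi$ recommends $\pi_k$, a function of the observed history. With $T$ the failure time, put
$$Y=2(T\wedge\tau)/\tau-1\in[-1,1].$$
The target $\theta$ is the mean of $Y$ under $\pi$, so truncated mean survival is $\tau(1+\theta)/2$.

**Assumption 1 (Causal assumptions).** The stable unit treatment value assumption and sequential ignorability hold.

**Assumption 2 (Positivity).** The propensities $p_k(a)$, given the observed history, are known, and $p_k(\pi_k)\ge L$ for a constant $0<L\le1/2$.

**Assumption 3 (Censoring).** Let $\Delta$ indicate follow-up through $T\wedge\tau$. The probability $G$ that $\Delta=1$, given the uncensored record, is a known function of that record, and $G\ge c_0>0$.

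By Assumption 2, usual care can be generated from independent Bernoulli($L$) coins $w=(w_1,\dots,w_K)$. If $w_k=1$, the patient receives $\pi_k$. If $w_k=0$, treatment is drawn from the residual distribution $\{p_k(a)-L\,I(a=\pi_k)\}/(1-L)$. The regime corresponds to $w=\mathbf 1$. Let $U$, independent of $w$, collect everything else that is random about the patient, so that the outcome is a function $Y_U(w)$.

**Definition 1 (Decisive visits).** There are at most $N=N(U)$ decisive visits if someone who knew $U$ could compute $Y_U(w)$, for every $w$, by inspecting at most $N$ coins. Each coin may be chosen in the light of those already seen.

The analyst observes neither $N$ nor which visits are decisive. The main example is the following.

**Definition 2 (Bounded intensities).** A patient's health consists of a baseline variable and a nonexplosive marked point process. The process contains visits, covariate measurements, failure and arbitrary unobserved events. Its compensator is
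$$\kappa_0(dt,dx)+\kappa\{t,dx\mid A(t)\}\,dt,$$
where $A(t)$ is the current treatment, and $\kappa_0$ and $\kappa(\cdot\mid a)$ are predictable functions of the entire health history. Recommendations and propensities are functions of the observed health history. The model has intensities bounded by $\Lambda$ if, on every path,
$$\int_0^\tau\lambda^*(t)\,dt\le\Lambda,\qquad \lambda^*(t)=\max_a\int\kappa(t,dx\mid a).$$

There is no bound on $\kappa_0$, and an event caused by treatment may have permanent, hidden consequences. A regime that uses past treatments is covered by substituting its own past recommendations, which leaves its value unchanged.

**Proposition 1.** Under Definition 2, one can take $N\sim\text{Poisson}(\Lambda)$, for every $K$.

### 2.2 Method Overview

Let $\sigma_j$ be the $j$th elementary symmetric polynomial, so that $\prod_k(1+tx_k)=\sum_jt^j\sigma_j(x)$.

**Algorithm 1 (Partial-matching estimator).** The input is a vector $c$ of coefficients $c(0),\dots,c(K)$.

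1. For each uncensored patient $i$, set $\xi_{k,i}=I(A_{k,i}=\pi_{k,i})/p_{k,i}(\pi_{k,i})-1$, with $\xi_{k,i}=0$ after the last visit.
2. Compute the $\sigma_j(\xi_i)$ by expanding the product above.
3. Return
$$\hat\theta_c=\frac1n\sum_{i=1}^n\frac{\Delta_iY_i}{G_i}\sum_{j=0}^Kc(j)\,\sigma_j(\xi_i).$$

Taking $c\equiv1$ gives inverse probability weighting. We call $c(j)=I(j\le d)$ the *degree-$d$ weights*. When $p_k(\pi_k)\equiv L$, any such weight depends only on the numbers of matching and non-matching visits.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm in $L^2$ of the Bernoulli($L$) coins, and $\bar w$ for their average. Define
$$\zeta_k=\frac{w_k}L-1,\qquad\chi=\frac{1-L}L,\qquad W_c=\sum_jc(j)\sigma_j(\zeta),\qquad g(w)=E\,Y_U(w).$$
The *adherence curve* $v(q)$ is the mean of $g$ under independent Bernoulli($q$) coins. Thus $\theta=g(\mathbf 1)=v(1)$.

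**Lemma 1 (Mean and variance).** For every $c$,
$$E\hat\theta_c=\langle g,W_c\rangle=\sum_jc(j)\frac{(1-L)^jv^{(j)}(L)}{j!},\qquad \operatorname{var}(\hat\theta_c)\le\frac{\|W_c\|^2}{c_0n},$$
and $\|W_c\|^2=\sum_jc(j)^2\binom Kj\chi^j$. The functions $W_c$ are exactly the functions of $\bar w$.

Negative weights are essential. Suppose $W\ge0$ has mean one and $\log\|W\|=o(K)$. By the Cauchy–Schwarz and Hoeffding inequalities, $\bar w$ still concentrates at $L$ after weighting by $W$. For $g=(\bar w-L)/(1-L)$, which needs only one decisive visit, this gives $\langle g,W\rangle\to0$ although $\theta=1$.

## 3 Theoretical Properties

Let $\mathcal N$ be a convex set of laws on $\{0,1,\dots\}$ that contains the point mass at zero. Let
$$R_{n,K}=\inf_{\hat\theta}\ \sup E|\hat\theta-\theta|.$$
The infimum is over all estimators. The supremum is over all models and regimes that satisfy Assumptions 1–3 and admit an $N$ with law in $\mathcal N$. Proofs are in the Supplementary Material.

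### 3.1 Optimality of partial matching

Let $\mathcal G$ consist of the functions $w\mapsto Ef_U(w)$, where $f_U\in[-1,1]$ is computed by inspecting at most $N(U)$ coins and the law of $N$ is in $\mathcal N$. Define
$$\omega(\delta)=\sup\{g(\mathbf 1):g\in\mathcal G,\ \|g\|\le\delta\}.$$

**Theorem 1 (Partial matching is minimax).** For every $\delta>0$ there is a $c$, depending only on $(K,L,\mathcal N,\delta)$, such that
$$\sup_{g\in\mathcal G}|g(\mathbf 1)-\langle g,W_c\rangle|+\delta\|W_c\|\le\omega(\delta).\tag{1}$$
For all $n$ and $K$,
$$\omega(n^{-1/2})/6\le R_{n,K}\le c_0^{-1/2}\,\omega(n^{-1/2}),$$
and Algorithm 1 attains the upper bound with $\delta=n^{-1/2}$.

### 3.2 The rate under bounded intensities

Put $\mu=2(1-L)\Lambda$. For $0\le d\le K$, let $B_d=\mu^d/d!$ and $V_d=\sum_{j\le d}\binom Kj\chi^j$. Set $B_{K+1}=0$ and
$$r_{n,K}=\min_{0\le d\le K}\left\{B_{d+1}+\sqrt{V_d/n}\right\}.$$

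**Theorem 2 (Minimax rate).** Let $\mathcal N$ be the laws stochastically dominated by Poisson($\Lambda$). The degree-$d$ weights have bias at most $B_{d+1}$ and variance at most $V_d/(c_0n)$. For all $n$ and $K$,
$$e^{-\mu}\,r_{n,K}/12\le R_{n,K}\le c_0^{-1/2}\,r_{n,K}.$$
The same bounds hold for the minimax risk over the models of Definition 2 alone.

Accuracy $\epsilon$ is therefore reached with $O(K^d/\epsilon^2)$ patients, where $d$ does not depend on $K$. Inverse probability weighting has $V_K=L^{-K}$.

### 3.3 The number of patients required

For a law $\nu$, a *$\nu$-curve* is a function
$$h(q)=\sum_m\nu(m)\sum_{i=0}^mF(m,i)\binom miq^i(1-q)^{m-i},\qquad|F|\le1.$$
Let $\mathcal C$ be the set of $\nu$-curves with $\nu\in\mathcal N$, and define
$$\epsilon_d=\sup\{h(1):h\in\mathcal C,\ h(L)=h'(L)=\dots=h^{(d)}(L)=0\}.$$
This number depends on neither $n$ nor $K$.

**Theorem 3 (Exact limiting risk).** Suppose $EN^{d+1}$ is bounded over $\mathcal N$. There are fixed coefficients $c(0),\dots,c(d)$ and a constant $C$ for which Algorithm 1 has risk at most $\epsilon_d+C(K^d/n)^{1/2}$ for all $n$ and $K$. If $n/K^d\to\infty$ and $n/K^{d+1}\to0$, then
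$$R_{n,K}\to\epsilon_d.$$
If $d\ge1$ and $\epsilon_d<\epsilon<\epsilon_{d-1}$, the least $n$ with $R_{n,K}\le\epsilon$ is of exact order $K^d$.

Each further factor of $K$ in the sample size reveals one more derivative of the adherence curve. The next theorem says when these derivatives determine the value.

**Theorem 4 (Polynomial or exponential).** Let $0<b_1\le b_2\le\cdots$ be finite, and let $\mathcal N$ be the laws with $(EN^j)^{1/j}\le b_j$ for all $j\ge1$.

(i) If $\sum_j(jb_j)^{-1/2}=\infty$, then for every $\epsilon>0$ there are $C$ and $d$ such that $R_{n,K}\le\epsilon$ for all $K$ and all $n\ge CK^d$.

(ii) If $\sum_j(jb_j)^{-1/2}<\infty$, then for every $1<a<1/L$ there is $\epsilon>0$ such that $R_{n,K}\ge\epsilon$ for all $K$ and all $n\le a^K$.

A tail of order $\exp(-m/\log^\gamma m)$ has $b_j\asymp j\log^\gamma j$, and this moment class is polynomial exactly when $\gamma\le2$. Exponential tails fall under (i). The moment classes of tails $\exp(-m^\beta)$ with $\beta<1$ fall under (ii). Bounding the mean number of decisive visits is therefore far from enough.

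In the lower bounds of Theorems 3 and 4, the probability of failure depends on the observed past only through time and the treatment count. Both belong to the summarized history of She et al. (2025). These bounds thus hold even when that summary is exactly Markov.

### 3.4 Value of the estimated regime

Let $\Pi$ be a class of at most $M$ regimes, $M\ge2$, each satisfying the assumptions with the same $L$ and $\mathcal N$. Suppose $n\ge J=\lceil8\log(M/\alpha)\rceil$, and put $\delta=\{8J/(c_0n)\}^{1/2}$. Apply Algorithm 1, with $c$ from (1), to $J$ disjoint groups of $\lfloor n/J\rfloor$ patients. Let $\tilde\theta(\pi)$ be the median of the results, and let $\hat\pi$ maximize $\tilde\theta$.

**Theorem 5 (Confidence intervals and regret).** With probability at least $1-\alpha$, we have $|\tilde\theta(\pi)-\theta(\pi)|\le\omega(\delta)$ for all $\pi\in\Pi$, and hence
$$\max_{\pi\in\Pi}\theta(\pi)-\theta(\hat\pi)\le2\omega(\delta).$$
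Conversely, let $\delta'=(\lfloor\log_2M\rfloor/n)^{1/2}$. For some such class, every rule that selects from $\Pi$ has worst-case expected regret at least $\{\omega(\delta')-\delta'\}/12$.

The intervals also cover a regime chosen from $\Pi$ by any other method on the same data.

## 4 Examples

**Equal randomization.** For $L=1/2$ and $\Lambda=1$, Theorem 2 gives the following bounds.

| Weights | Bias in mean survival | $V_d$ at $K=15$ | $V_d$ at $K=52$ |
|---|---|---|---|
| $d=1$ | $\tau/4$ | 16 | 53 |
| $d=2$ | $\tau/12$ | 121 | 1,379 |
| $d=3$ | $\tau/48$ | 576 | 23,479 |
| Inverse probability | 0 | 32,768 | $4.5\times10^{15}$ |

**Cumulative exposure.** In Definition 2, multiply $\kappa$ by $\exp\{-\sum_k\beta_k(t)I(A_k\ne a_k^\circ)\}$. The sum is over past visits, the $a_k^\circ$ are fixed, $\beta_k\ge0$, and $\sum_k\beta_k\le B$. After rescaling, this covers Cox models with a bounded weighted exposure to a binary treatment. At each candidate event in the proof of Proposition 1, place Poisson($\beta_k$) marks on visit $k$, and reject the candidate if a marked visit has $A_k\ne a_k^\circ$. Each candidate then needs at most $1+\text{Poisson}(B)$ inspections. Thus $N$ has an exponential tail, and Theorem 4(i) applies.

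**Diffusing biomarkers.** The degree-$d$ weights also work when every visit matters a little. Let $S_k$ be everything that happens to the patient's health, seen or unseen, from visit $k$ until the next. Suppose that, given baseline health and $S_1,\dots,S_{k-1}$, its law depends on $w_1,\dots,w_k$ only through $w_k$. Call the two laws $P_{k,1}$ and $P_{k,0}$, and put $P_{k,q}=qP_{k,1}+(1-q)P_{k,0}$.

**Proposition 2 (Bounded information).** If $\sum_k\int(dP_{k,1}-dP_{k,0})^2/dP_{k,q}\le\mathcal I$ on every path for $L<q<1$, then the degree-$d$ weights have bias at most
$$(1-L)^{d+1}\{\mathcal I^{d+1}/(d+1)!\}^{1/2}.$$

For example, let the hazard depend on the path of a hidden diffusion with unit volatility, whose drift changes by at most $B$ with treatment. For equally spaced visits, Girsanov's theorem and convexity of the $\chi^2$ divergence allow $\mathcal I=K(e^{B^2\tau/K}-1)\le e^{B^2\tau}-1$.

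**Pivotal visits.** Now take $Y=2I(T\ge\tau)-1$. Call a visit *pivotal* at $w$ if changing its coin alone changes whether the patient survives.

**Proposition 3.** Suppose at most $s\ge1$ visits are pivotal, for every $U$ and $w$. The minimax risk over these models is of exact order $\min\{1,(K^{s^2}/n)^{1/2}\}$, with constants depending only on $s$, $L$ and $c_0$.

## 5 Discussion

A regime can be evaluated over many visits without a Markov summary and without any patient who followed it throughout. The price is a power of $K$ set by the tail of the number of decisive visits.

The results have limits. The power of $K$ grows with $\Lambda$ and with the accuracy sought, and our lower bounds show that this is unavoidable. Since $N$ is unobserved, $\Lambda$ is best treated as a sensitivity parameter. Theorem 5 does not provide an efficient search over $\Pi$.

We also assume known treatment and censoring mechanisms, as in a sequentially randomized trial. Some such knowledge is needed even at one visit when covariates are unrestricted (Robins and Ritov, 1997). By Cauchy–Schwarz, an independent estimate $\hat G$ adds bias at most $\|W_c\|\{E(G/\hat G-1)^2\}^{1/2}$. Estimated propensities remain to be studied.

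## References

Cho, H., Holloway, S. T., Couper, D. J., and Kosorok, M. R. (2023). Multi-stage optimal dynamic treatment regimes for survival outcomes with dependent censoring. *Biometrika*, 110:395–410.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, 19:668–701.

Farias, V., Li, A., Peng, T., and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.

Goldberg, Y. and Kosorok, M. R. (2012). Q-learning with censored data. *Annals of Statistics*, 40:529–560.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51.

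Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Annals of Mathematics*, 190:949–955.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, 37:2278–2300.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association*, 114:645–656.

Kwon, J., Mannor, S., Caramanis, C., and Efroni, Y. (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.

Lai, I. and Wager, S. (2026). Estimating dynamic infinitesimal policy effects under sequential unconfoundedness. arXiv:2604.05639.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115.

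Ogata, Y. (1981). On Lewis' simulation method for point processes. *IEEE Transactions on Information Theory*, 27:23–31.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

She, J., Egberg, M., and Kosorok, M. R. (2025). An optimal dynamic treatment regime estimator for indefinite-horizon survival outcomes. arXiv:2501.18070.

Swaminathan, A., et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.

Tang, Y., Valko, M., and Munos, R. (2020). Taylor expansion policy optimization. *ICML*.

Ye, H., Zhou, W., Zhu, R., and Qu, A. (2023). Stage-aware learning for dynamic treatments. arXiv:2310.19300.

Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.

# Supplementary Material

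## Proof of Proposition 1

We use time change and thinning (Ogata, 1981). Let $U$ contain the baseline variable, a unit-rate Poisson process on $[0,\Lambda]$, and independent uniform variables.

Generate the health process one event at a time. Between events, $\kappa_0$ and $\lambda^*$ are known functions of time that do not involve treatment. Generate the events of $\kappa_0$ from the uniform variables. Declare a *candidate* whenever $\int_0^t\lambda^*$ reaches a Poisson point.

At a candidate, inspect the coin of the current visit. Together with $U$ and the health history, it determines $A(t)$. Accept the candidate with probability $\int\kappa\{t,dx\mid A(t)\}/\lambda^*(t)$, and draw its mark from the normalized kernel.

The resulting process has the required compensator. Coins are inspected only at candidates, whose number is at most the number of Poisson points. $\square$

## Proof of Lemma 1

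In the joint density of the coins and the uncensored record $O$, the coin $w_k$ appears only in the factor $P(w_k)P(A_k\mid w_k,\text{past})$. Given $O$, the coins are therefore independent. We have $P(w_k=1\mid O)=L\,I(A_k=\pi_k)/p_k(\pi_k)$ for visits that occurred, and $P(w_k=1\mid O)=L$ otherwise. Hence $E(\zeta_k\mid O)=\xi_k$, and the weight in Algorithm 1 equals $E(W_c\mid O)$.

Since $E(\Delta/G\mid O)=1$, the mean of $\hat\theta_c$ is $E(YW_c)=\langle g,W_c\rangle$. Since $E(\Delta/G^2\mid O)\le1/c_0$, Jensen's inequality gives the variance bound.

The $\zeta_k$ are independent with mean zero and variance $\chi$. Thus the $\sigma_j(\zeta)$ are orthogonal, with squared norms $\binom Kj\chi^j$. These $K+1$ symmetric functions span the functions of $\bar w$.

Finally, the likelihood ratio of Bernoulli($q$) coins to Bernoulli($L$) coins is $\prod_k\{1+\zeta_k(q-L)/(1-L)\}$. Expanding in $q-L$ gives $\langle g,\sigma_j(\zeta)\rangle=(1-L)^jv^{(j)}(L)/j!$. $\square$

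## Two further lemmas

The sets $\mathcal G$ and $\mathcal C$ are convex and closed under negation. The set $\mathcal G$ contains the constants in $[-1,1]$ and is invariant under permutations of the coins.

**Lemma 2 (Curves).**

(a) If $N$ has law $\nu$, then $v$ is a $\nu$-curve.

(b) If $h\in\mathcal C$, then $w\mapsto h(\bar w)$ belongs to $\mathcal G$ for every $K$.

(c) If $N\sim\nu$ and $EN^j<\infty$, every $\nu$-curve is $j$ times continuously differentiable on $[0,1]$, with
$$|h^{(j)}(q)|\le2^jE\{N(N-1)\cdots(N-j+1)\},\qquad 0\le q\le1,\tag{2}$$
$$|h^{(j)}(q)|\le(j!\,EN^j)^{1/2}\{q(1-q)\}^{-j/2},\qquad0<q<1.\tag{3}$$

*Proof.* (a) We may assume that no coin is inspected twice. Given $U$, the inspected values, padded to length $N$ with unused coins, are independent Bernoulli($q$). Let $F(m,i)$ be the conditional mean outcome given $N=m$ and $i$ ones among these values. It does not depend on $q$.

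(b) Draw $N\sim\nu$, and then draw $N$ visits uniformly with replacement. For fixed $w$, their coins are independent Bernoulli($\bar w$). Return $F(N,i)$, where $i$ is the number of ones.

(c) Let $u_m$ be the inner sum in the definition of $h$. Its $j$th derivative is $m(m-1)\cdots(m-j+1)$ times an average of $j$th differences of $F(m,\cdot)$. This justifies termwise differentiation and gives (2).

For independent Bernoulli($q$) variables $X_1,\dots,X_m$, expanding the likelihood ratio gives
$$\frac{u_m^{(j)}(q)}{j!}=E\left[F\Big(m,\sum_lX_l\Big)\,\sigma_j\Big(\frac{X-q}{q(1-q)}\Big)\right].$$
By Cauchy–Schwarz, this is at most $\binom mj^{1/2}\{q(1-q)\}^{-j/2}$ in absolute value. Use $\binom mj\le m^j/j!$ and Jensen's inequality to obtain (3). $\square$

**Lemma 3 (Two models).** For $g\in\mathcal G$ with $g(\mathbf 1)\ge0$,
$$R_{n,K}\ge g(\mathbf 1)\big(1-\sqrt{2n}\,\|g\|\big).$$
In particular, $R_{n,K}\ge g(\mathbf 1)/6$ if $\|g\|\le n^{-1/2}$.

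*Proof.* Take two treatments, $\pi_k\equiv1$, $A_k=w_k$, no covariates and no censoring. Place $K$ visits at fixed times in $[0,t_0)$. Write $g=Ef_U$. In the models $P_\pm$, the patient survives to $\tau$ with probability $\{1\pm f_U(w)\}/2$ and otherwise fails at $t_0$. Both models are admissible, and their values differ by $2(1-t_0/\tau)g(\mathbf 1)$.

The Hellinger affinity for one patient is $E(1-g^2)^{1/2}\ge1-\|g\|^2$. The total variation distance for $n$ patients thus satisfies
$$\mathrm{TV}\le\{1-(1-\|g\|^2)^{2n}\}^{1/2}\le\sqrt{2n}\,\|g\|.$$
By the triangle inequality, the two risks of any estimator average at least $(1-t_0/\tau)g(\mathbf 1)(1-\mathrm{TV})$. Let $t_0\to0$. For the last claim, apply the bound to $g/3$. $\square$

Keeping $t_0=\tau/2$ would lose only a factor of two.

## Proof of Theorem 1

The closure $\bar{\mathcal G}$ is compact and convex. Replacing $\mathcal G$ by $\bar{\mathcal G}$ leaves $\omega(\delta)$ unchanged, because approximating functions can be shrunk towards zero. Let
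$$\Phi(g,W)=g(\mathbf 1)-\langle g,W\rangle+\delta\|W\|.$$
Its infimum over all functions $W$ is $g(\mathbf 1)$ if $\|g\|\le\delta$, and $-\infty$ otherwise. The function $\Phi$ is continuous, affine in $g$ and convex in $W$, so the minimax theorem gives
$$\inf_W\max_{g\in\bar{\mathcal G}}\Phi(g,W)=\omega(\delta).$$

The maximum is at least $\delta\|W\|$, so the infimum is attained. By convexity, averaging a minimizer over permutations gives a symmetric minimizer, which equals some $W_c$ by Lemma 1. Since $\mathcal G=-\mathcal G$, this proves (1). The upper bound on $R_{n,K}$ follows from (1) and Lemma 1, and the lower bound from Lemma 3. $\square$

## Proof of Theorem 2

*Upper bound.* By Lemma 1, the degree-$d$ estimator has mean equal to the degree-$d$ Taylor polynomial of $v$ at $L$, evaluated at $1$. Lemma 2 gives $|v^{(d+1)}|\le(2\Lambda)^{d+1}$, so the bias is at most $\mu^{d+1}/(d+1)!$. It is zero for $d=K$, since $v$ is a polynomial of degree at most $K$. Lemma 1 also gives the variance.

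*Lower bound.* Write $\mathrm{Po}_\lambda(i)=e^{-\lambda}\lambda^i/i!$. Let $\mathcal G_0$ be the convex hull of the functions $\mathrm{Po}_\Lambda(i)f$, where $i\ge0$, $|f|\le1$, and $f$ depends on at most $i$ fixed coins.

For $g\in\mathcal G_0$, the models of Lemma 3 can be realized under Definition 2. To realize $\mathrm{Po}_\Lambda(i)f$, start with a budget $\Lambda$. During each visit on which $f$ depends, let a hidden event have the constant intensity that would exhaust the remaining budget by the end of the visit. Stop once the event occurs, and let its mark be the current treatment.

All these events occur with probability at least $P\{\text{Poisson}(\Lambda)\ge i\}\ge\mathrm{Po}_\Lambda(i)$, independently of $w$. If they do, let the probability of surviving past $t_0$ be $(1+\gamma f)/2$, with $\gamma\in[0,1]$ chosen to give the required mean. Otherwise let it be $1/2$. This failure belongs to $\kappa_0$. Mixtures are realized through a hidden baseline variable.

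We claim that, for every set $S$ of at most $d$ visits,
$$e^{-\mu}B_d\prod_{k\in S}(\zeta_k/\chi)\in\mathcal G_0.\tag{4}$$
With $\rho=\Lambda/\mu\le1$, we have $\zeta_k/\chi=\rho(2w_k-1)+(1-\rho)$. Pad the product to $d$ factors using $1=\rho+(1-\rho)$, and expand. The result is $\sum_i\binom di\rho^i(1-\rho)^{d-i}f_i$, where $f_i$ is an average of functions of at most $i$ coins, each bounded by one. Claim (4) follows from the identity
$$e^{-\mu}B_d\binom di\rho^i(1-\rho)^{d-i}=\mathrm{Po}_\Lambda(i)\,\mathrm{Po}_{\mu-\Lambda}(d-i).$$

Average (4) over $S$ with weights $\chi^{|S|}/V_d$. This gives $g=e^{-\mu}B_dV_d^{-1}\sum_{j\le d}\sigma_j(\zeta)\in\mathcal G_0$, with
$$g(\mathbf 1)=e^{-\mu}B_d,\qquad\|g\|=e^{-\mu}B_dV_d^{-1/2}.$$
Put $s_d=(V_d/n)^{1/2}$, and multiply $g$ by $\min(1,s_d/B_d)$. Lemma 3 shows that the minimax risk is at least $e^{-\mu}\min(B_d,s_d)/6$, for every $d\le K$.

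Let $d$ be the largest index in $\{0,\dots,K\}$ with $s_d\le B_d$. It exists because $s_0\le1=B_0$. Using this index, and also $d+1$ if $d<K$, the risk is at least
$$e^{-\mu}\max(s_d,B_{d+1})/6\ge e^{-\mu}r_{n,K}/12.\qquad\square$$

## Proof of Theorem 3

*Upper bound.* Let $Dh\in\mathbb R^{d+1}$ have entries $(1-L)^jh^{(j)}(L)/j!$ for $0\le j\le d$. The set $D\mathcal C$ is convex and symmetric, so zero is in its relative interior. On this set, the function
$$x\mapsto\sup\{h(1):h\in\mathcal C,\ Dh=x\}$$
is bounded and concave, and it equals $\epsilon_d$ at zero. It therefore has a supergradient $c$ at zero. By symmetry,
$$|h(1)-c^\top Dh|\le\epsilon_d\quad\text{for all }h\in\mathcal C.$$
By Lemmas 1 and 2(a), $\hat\theta_c$ has bias at most $\epsilon_d$ and variance $O(K^d/n)$.

*Lower bound.* Fix $h\in\mathcal C$ with $Dh=0$ and $h(1)\ge0$. By (2) and Taylor's theorem, $|h(q)|\le C|q-L|^{d+1}$. The function $g(w)=h(\bar w)$ belongs to $\mathcal G$ by Lemma 2(b), and
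$$\|g\|^2\le C^2E(\bar w-L)^{2d+2}=O(K^{-d-1}).$$
The constants are uniform in $h$. Lemma 3 now gives
$$R_{n,K}\ge\epsilon_d\{1-C'(n/K^{d+1})^{1/2}\}.\tag{5}$$

The limit follows from (5) and the upper bound. The last assertion follows from the upper bound together with (5) applied at $d-1$. $\square$

## Proof of Theorem 4

*Part (i).* We use the Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) in the following form. Suppose $h$ is smooth on a compact interval and $|h^{(j)}|\le C^{j+1}m_j^j$ for $j\ge1$, where $m_j$ is nondecreasing and $\sum_j1/m_j=\infty$. If $h$ and all its derivatives vanish at one point, then $h\equiv0$.

By Theorem 3, it suffices to show that the nonincreasing sequence $\epsilon_d$ tends to zero. If it does not, there are $\epsilon>0$ and $h_d\in\mathcal C$ with $h_d(1)\ge\epsilon$ whose derivatives of orders $0,\dots,d$ vanish at $L$.

By (2) and the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,1]$, together with each derivative. The limit $h$ has $h(1)\ge\epsilon$ and vanishes to infinite order at $L$. By (3), on each compact subinterval of $(0,1)$ it satisfies the derivative bound above with $m_j=(jb_j)^{1/2}$. Hence $h=0$ on $(0,1)$, which contradicts continuity at $1$.

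*Part (ii).* Fix $0<r<1-L$. We construct $h\in\mathcal C$ that vanishes on $[0,1-r]$ and has $h(1)>0$. The terms $(jb_j)^{-1/2}$ are decreasing and summable, so $b_j/j\to\infty$.

*Step 1: a bump function.* For $l\ge1$, put
$$\beta_l=\max\{\beta_0,\ b_{\lceil l/2\rceil}/(2e^2)\},\qquad a_l=(l\beta_l)^{-1/2}.$$
By dominated convergence, we can choose $\beta_0$ so large that $\sum_la_l\le r/2$. Let $\psi$ be the density of a sum of independent uniform variables, one on each $[-a_l,a_l]$ and two on $[-r/4,r/4]$. It is continuous, is supported in $[-r,r]$, and has $\psi(0)>0$. Fourier inversion gives
$$2\pi\psi(q-1)=\int\varphi(x)\varphi_0(x)\cos\{x(q-1)\}\,dx,\tag{6}$$
where
$$\varphi(x)=\prod_l\frac{\sin(a_lx)}{a_lx},\qquad\varphi_0(x)=\left\{\frac{\sin(rx/4)}{rx/4}\right\}^2.$$

*Step 2: each frequency is a multiple of a Poisson curve.* For real $x$, let
$$k=\#\{l:a_l|x|\ge e\},\qquad\lambda=1+x^2/(k+1).$$
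Then $|\varphi(x)|\le e^{-k}$. Also $k\le|x|$, which implies $\lambda\ge|x|/2$. Choose $\vartheta\in[-\pi/2,\pi/2]$ with $\sin\vartheta=x/(2\lambda)$. For $N_x\sim\text{Poisson}(\lambda)$ and independent Bernoulli($q$) variables $X_l$,
$$E\exp\Big\{\mathrm i\vartheta\sum_{l\le N_x}(2X_l-1)-\mathrm ix/2\Big\}=e^{-\lambda(1-\cos\vartheta)}\,e^{\mathrm ix(q-1)}.$$
Taking real parts gives $\cos\{x(q-1)\}=\gamma(x)h_x(q)$, where $h_x$ is a Poisson($\lambda$)-curve and
$$\gamma(x)=e^{\lambda(1-\cos\vartheta)}\le e^{\lambda\sin^2\vartheta}\le e^{(k+1)/4}.$$
In particular, $\gamma|\varphi|\le2$.

*Step 3: moments.* We claim that, for every $j\ge1$,
$$\gamma|\varphi|\,(\lambda-1)^j\le2(e^2\beta_{2j})^j.\tag{7}$$
If $k<2j$, then $a_{k+1}|x|<e$ gives $\lambda-1\le e^2\beta_{k+1}\le e^2\beta_{2j}$, and (7) follows. If $k\ge2j$, then
$$|\varphi|\le(a_{2j}|x|)^{-2j}e^{2j-k},\qquad(\lambda-1)^j\le\{x^2/(2j)\}^j.$$
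The product of these two bounds is $(e^2\beta_{2j})^je^{-k}$, and (7) follows again.

The Poisson moments satisfy
$$EN_x^j\le(\lambda+j)^j\le\{2(\lambda-1)\}^j+(4j)^j.$$
The first inequality holds because the coefficient of $\lambda^i$ in $EN_x^j$ counts partitions of $j$ objects into $i$ blocks, and so is at most $\binom jij^{j-i}$. Combining this with (7),
$$\gamma|\varphi|\,EN_x^j\le2\big[\max(2e^2\beta_0,b_j)^j+(4j)^j\big]\le Cb_j^j.\tag{8}$$
Here $C$ depends on neither $j$ nor $x$, because $b_j/j\to\infty$.

*Step 4: mixing.* The function $\varphi_0$ is integrable. For small $\eta>0$, draw $x$ from the subprobability density $\eta\gamma|\varphi|\varphi_0$ and use the curve $\operatorname{sign}\{\varphi(x)\}h_x$. With the remaining probability, use $N=0$ and the zero curve.

By (6), the mixture is $h(q)=2\pi\eta\,\psi(q-1)$. By (8), its law of $N$ has $EN^j\le\eta Cb_j^j\int\varphi_0$ for all $j$. Thus $h\in\mathcal C$ when $\eta$ is small enough.

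*Step 5: conclusion.* Put $g(w)=h(\bar w)\in\mathcal G$. Chernoff's bound gives
$$\|g\|^2\le P(\bar w\ge1-r)\le\exp\{-K\,\mathrm{KL}(1-r,L)\},$$
where KL is the divergence between Bernoulli laws. As $r\to0$, it tends to $\log(1/L)$. We can therefore fix $r$ so that $\|g\|^2\le a^{-K}$ for every $K$. Lemma 3 gives $R_{n,K}\ge h(1)/6$ whenever $n\le a^K$. $\square$

## Proof of Theorem 5

Each group has at least $n/(2J)$ patients. By Lemma 1 and Chebyshev's inequality, its estimate is within $\delta\|W_c\|$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-J/8}\le\alpha/M$. A union bound and (1) prove the first assertion.

For the converse, let $m=\lfloor\log_2M\rfloor$. We may assume $\omega(\delta')>\delta'$. Take $g\in\mathcal G$ with $\|g\|\le\delta'<g(\mathbf 1)$, and put $g_0=(g-\langle g,1\rangle)/3\in\mathcal G$. Then $g_0$ has mean zero, $\|g_0\|\le\delta'/3$, and $g_0(\mathbf 1)\ge\{g(\mathbf 1)-\delta'\}/3$.

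Let a baseline covariate be uniform on $m$ cells. In cell $x$, use the model of Lemma 3 for $\iota_xg_0$, with independent uniform signs $\iota_x$. At each visit, record an irrelevant Bernoulli($L$) covariate $Z_k$. Let $\Pi$ contain the $2^m$ regimes that, in each cell, either always give treatment 1 or always give $Z_k$. For each of them, $A_k$ is a function of its own coin and of $U$, so the assumptions hold.

As $t_0\to0$, the difference between the two values in cell $x$ tends to $\iota_xg_0(\mathbf 1)$. As in Lemma 3, changing $\iota_x$ changes the law of the data by at most $(2n/m)^{1/2}\|g_0\|<1/2$ in total variation. Any rule therefore chooses wrongly in each cell with probability at least $1/4$, and its average regret is at least $g_0(\mathbf 1)/4$ in the limit. Take the supremum over $g$. $\square$

## Proof of Proposition 2

Fix $q\in(L,1)$ and let $u_k=\{(dP_{k,1}-dP_{k,0})/dP_{k,q}\}(S_k)$, with $u_k=0$ after the last visit. Under Bernoulli($q$) coins these are martingale differences, and their conditional variances $z_k$ sum to at most $\mathcal I$. Since $v(q+t)=E_q\{Y\prod_k(1+tu_k)\}$, we have $v^{(j)}(q)/j!=E_q\{Y\sigma_j(u)\}$.

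Put $y_k=\mathcal I-\sum_{l\le k}z_l\ge0$ and
$$Q_k=\sum_{i=0}^j\sigma_i(u_1,\dots,u_k)^2\,\frac{y_k^{j-i}}{(j-i)!}.$$
Adjoining $u_k$ increases $\sigma_i^2$ by $z_k\sigma_{i-1}^2$ in conditional mean. Also $y_k$ is predictable, and for $l\ge1$,
$$\frac{y_k^l}{l!}+z_k\frac{y_k^{l-1}}{(l-1)!}\le\frac{y_{k-1}^l}{l!}.$$
Thus $Q_k$ is a supermartingale, and $E_q\sigma_j(u)^2\le Q_0=\mathcal I^j/j!$. Apply Cauchy–Schwarz with $j=d+1$, followed by Taylor's theorem and Lemma 1. $\square$

## Proof of Proposition 3

Huang (2019) proved that a Boolean function with at most $s$ pivotal coordinates at every input has degree at most $s^2$ as a multilinear polynomial. Hence $v$ has degree at most $s^2$. By Lemma 1, the degree-$s^2$ weights are unbiased and have variance $O(K^{s^2}/n)$. The estimator zero has risk at most one.

For the lower bound, form $l\le s$ groups of visits, of sizes $1\le m_1,\dots,m_l\le s$, by sampling uniformly with replacement. Let the patient survive if all coins in some group equal one. If the patient survives, every pivotal visit lies in any one satisfied group. If not, each pivotal visit is the only zero in some group. In both cases at most $s$ visits are pivotal.

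The mean outcome given $w$ is $1-2\prod_i(1-\bar w^{m_i})$. Together with the constants, these polynomials have every degree from $0$ to $s^2$. Negation and mixing preserve the bound on pivotal visits. The function $g=\eta(\bar w-L)^{s^2}$ is therefore attainable for all $|\eta|\le\eta_0(s,L)$.

It has $g(\mathbf 1)=\eta(1-L)^{s^2}$ and $\|g\|=O(|\eta|K^{-s^2/2})$. The argument of Lemma 3, with $\eta$ a small multiple of $\min\{1,(K^{s^2}/n)^{1/2}\}$, completes the proof. $\square$
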